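\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{\bf Exact Search for Joinable Subsets in Cubic and Higher-Order Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein, Di Gregorio and Andres give a condition under which a whole subset can be joined in cubic correlation clustering. They test it only for subsets without positive costs, and they search for these greedily. We establish a more general condition, for objectives of any fixed order, and show that the subsets it certifies can all be found in polynomial time. For the original condition, which is co\textsc{np}-hard to test, we give an approximation scheme for subsets of linear size. On random cubic instances with $n$ elements, the previously implemented conditions fix nothing once the noise level exceeds $10/\sqrt{\log n}$. Ours certifies all planted clusters up to noise of order $\min\{n^{3/4},n^2/u^{3/2}\}$, even if the costs among $u$ remaining elements are adversarial. The second term is optimal, and so is the exponent of the first if tensor PCA is hard.
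\end{abstract}

\section{Introduction}

In higher-order correlation clustering, small subsets of a finite set $S$ carry costs, and a cost is paid whenever its subset ends up inside one cluster.

\begin{definition}
Let $d\ge2$, let $S$ be a set of $n$ elements, and let $\cE=\{e\subseteq S : 2\le|e|\le d\}$. The \emph{set partition problem of order $d$} with costs $c\in\mathbb{R}^{\cE}$ is to minimize
\[
\sum_{B\in\Pi}\ \sum_{e\in\cE,\ e\subseteq B}c_e
\]
over all partitions $\Pi$ of $S$. A partition \emph{joins} $R\subseteq S$ if $R$ lies in one block, and \emph{splits} $R$ otherwise.
\end{definition}

The problem is \textsc{np}-hard already for $d=2$, so it is useful to identify subsets that an optimal partition joins, and to contract them. For the cubic case $d=3$, Stein, Di Gregorio and Andres \cite{SDA} prove a sufficient condition for this, their Proposition~4.11, which we call the \emph{subset condition}. They leave open how to test it and how to find subsets that satisfy it. They use instead a special case, their Corollary~4.12, which we call the \emph{min-cut condition}. It forbids positive costs inside the subset, and candidates are grown greedily. Even so, it is the most effective condition in their experiments.

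This article strengthens that result as follows.
\begin{enumerate}
\item We give a join condition for every order $d$ that has no sign restriction and applies to several subsets at once. It is implied by the min-cut condition (Section~\ref{sec:conditions}).
\item Our main result is that the search for it can be done exactly. All certified subsets lie in one laminar family of fewer than $n$ sets, and those certified by a bounded number of subsets are found in polynomial time (Theorem~\ref{thm:search}). In particular, the greedy search of \cite{SDA} can be replaced by an exact one (Corollary~\ref{cor:ties}).
\item For bounded cubic costs, we find in randomized polynomial time every subset of linear size that satisfies the subset condition itself with an arbitrarily small constant slack (Theorem~\ref{thm:scheme}).
\item On the partition dataset of \cite{SDA}, the tolerated noise level rises from $O(1/\sqrt{\log n})$ to order $n^{3/4}$. The subset condition fails for the planted clusters already at order $\sqrt n$. We also determine the threshold when part of the instance is adversarial (Section~\ref{sec:random}).
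\end{enumerate}
The algorithms are polynomial but of high degree, and we report no experiments.

\section{Related Work}

The conditions of \cite{SDA} build on those of Alush and Goldberger \cite{AG} and Lange et al.\ \cite{LAS} for $d=2$. In \cite{LAS}, subgraphs with costs of both signs are tested by means of dual solutions, and candidates are chosen heuristically. Stein et al.\ \cite{SAD} carry the cubic conditions over to general graphs and ask about higher orders. For $d=2$, the min-cut condition is a case of a reduction rule of B\"ocker et al.\ \cite{BBK} for cluster editing. Schulz et al.\ \cite{SNNW} show how to apply that rule in polynomial time. This is the closest predecessor of our search theorem, which covers the same rule for every order, as well as a much weaker hypothesis.

The idea of verifying an improving map on a relaxation is due to Shekhovtsov \cite{Sh}. For graphical models, he and his coauthors find the best map in certain classes of node-wise label substitutions \cite{Sh,SSS}. Here, the subsets that define the map are unknown, and the map need only improve the partitions that split one of them. Our search rests on a different argument, which exhibits the subsets as Apresjan clusters (see \cite{BB}) of a matrix of constrained optima. Our relaxation is a moment relaxation \cite{Las} of the cluster linear program \cite{CCL}. The approximation scheme uses exhaustive sampling \cite{AKK} and treats near and far solutions separately, as is done for dense problems in \cite{KS}.

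Semidefinite programs are a standard tool for recovering planted partitions; see \cite{MS} for correlation clustering and \cite{KBG} for Gaussian hypergraph models. Our task is to certify a part of an optimal solution when the rest is arbitrary. We adapt the sum-of-squares bound of Hopkins et al.\ \cite{HSS} for random cubic forms, together with a moment comparison of the kind used by Pisier \cite{Pi}. Our conditional lower bound uses quiet planting, as in \cite{BKW}.

\section{Preliminaries}

Fix $\ell\ge\max\{d,3\}$. We encode a partition by the vector $y$, indexed by the sets $A\subseteq S$ with $1\le|A|\le\ell$, with $y_A=1$ if $A$ is joined and $y_A=0$ otherwise. Let $X$ be the set of these vectors and $\phi(y)=\sum_{e\in\cE}c_ey_e$. We write $pq$ for $\{p,q\}$, $r^\pm=\max\{0,\pm r\}$, and $\partial R=\{e\in\cE : e\cap R\ne\emptyset,\ e\not\subseteq R\}$. In sums, $e$ ranges over $\cE$ and $t$ over triples.

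\begin{definition}
A \emph{packing} is a non-empty set $\cR$ of pairwise disjoint subsets of $S$, each of size at least two. Let $W=\bigcup\cR$. Let $y^*_A=1$ if $A$ lies in a member of $\cR$, and $y^*_A=0$ otherwise. The \emph{cut-and-join map} of $\cR$ is given by
\[
\tau_\cR(y)_A=\begin{cases}y^*_A&\text{if }A\cap W\ne\emptyset,\\ y_A&\text{otherwise.}\end{cases}
\]
\end{definition}

On a partition, this map removes $W$ from all blocks and adds the members of $\cR$ as new blocks. For a single subset, it is the map used in \cite{LAS,SDA}.

To relax $X$, we identify functions of $b\in\{0,1\}^S$ with multilinear polynomials and write $b^A=\prod_{p\in A}b_p$. Let $\cK_r$ be the convex cone generated by the functions
\[
b^A(1-b)^{A'}f^2\qquad\text{with }|A|+|A'|+2\deg f\le r .
\]
Note that $\cK_r\cdot\cK_s\subseteq\cK_{r+s}$. A real vector $y$ defines a linear functional $L_y$ on the polynomials of degree at most $\ell$ that vanish at $0$, by $L_y(b^A)=y_A$.

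\begin{definition}
Let $\Lambda_\ell$ be the set of all $y$ such that $y_{\{p\}}=1$ for all $p\in S$, and $L_y(f)\ge0$ for all $f\in\cK_\ell$ with $f(0)=0$.
\end{definition}

\begin{lemma}\label{lem:relax}
\begin{enumerate}
\item[(a)] We have $X\subseteq\Lambda_\ell$, and every $\tau_\cR$ maps $X$ to $X$ and $\Lambda_\ell$ to $\Lambda_\ell$.
\item[(b)] Every $y\in\Lambda_\ell$ satisfies $0\le y_A\le y_{A'}\le1$ for $\emptyset\ne A'\subseteq A$, and $y_{pqr}\ge y_{pq}+y_{pr}-1$.
\item[(c)] The minimum of a rational linear function over $\Lambda_\ell$, or over $\{y\in\Lambda_\ell : y_{ij}=0\}$, can be computed to within $\eta$ in time polynomial in $n$, the encoding length and $\log(1/\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $y$ encodes $\Pi$, then $L_y(f)=\sum_{B\in\Pi}f(\one_B)$, so $y\in\Lambda_\ell$. Let $f^0$ arise from $f$ by setting $b_p=0$ for $p\in W$. On monomials one checks that
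\[
L_{\tau_\cR(y)}(f)=\sum_{R\in\cR}f(\one_R)+L_y(f^0).
\]
If $f\in\cK_\ell$ vanishes at $0$, the same is true of $f^0$, and the claim follows.

(b) Apply $L_y$ to $b^A$, $b^{A'}(1-b_p)$ and $b_p(1-b_q)(1-b_r)$.

(c) A sum of generators vanishes at $0$ only if each of them does. Thus $\Lambda_\ell$ is described by one positive semidefinite matrix of polynomial size for each pair $(A,A')$, where the constant monomial is omitted if $A=\emptyset$. Delete the constant coordinates $y_{\{p\}}$. If $y_{ij}=0$ is imposed, delete also the coordinates $A\supseteq\{i,j\}$, which vanish by (b). Consider the partition into singletons and, for each remaining coordinate $A$, the partition whose only non-singleton block is $A$. These span a full-dimensional feasible simplex with $0/1$ vertices. The feasible set lies in the unit cube, so the ellipsoid method \cite{GLS} applies.
\end{proof}

\section{Partial Optimality Conditions}\label{sec:conditions}

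The amount by which the cut-and-join map lowers the objective is
\[
\Delta_\cR(y)=\phi(y)-\phi(\tau_\cR(y))=\sum_{e\cap W\ne\emptyset}c_e\,(y_e-y^*_e).
\]
It does not depend on the costs inside $S\setminus W$. Our condition asks that this amount be non-negative whenever a member of the packing is split.

\begin{definition}
For $\Lambda\in\{X,\Lambda_\ell\}$, the \emph{margin} of a packing $\cR$ is
\[
\mu_\Lambda(\cR)=\min\{\Delta_\cR(y) : y\in\Lambda,\ y_{ij}=0\text{ for some pair $ij$ inside a member of }\cR\}.
\]
We abbreviate $\mu_{\Lambda_\ell}$ by $\mu_\ell$.
\end{definition}

\begin{proposition}\label{prop:sound}
If $\mu_\Lambda(\cR)\ge0$, some optimal partition joins all members of $\cR$. If $\mu_\Lambda(\cR)>0$, every optimal partition does.
\end{proposition}

\begin{proof}
If $y\in X\subseteq\Lambda$ splits a member, then $\tau_\cR(y)\in X$ joins all members, and its value is at most $\phi(y)-\mu_\Lambda(\cR)$.
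\end{proof}

In our notation, the subset condition of \cite{SDA} requires for every pair $ij\subseteq R$ that
\[
\max_{y\in X,\ y_{ij}=0}\ \sum_{e\subseteq R}c_e(1-y_e)\ \le\ \min_{y\in X,\ y_{ij}=0}\ \sum_{e\in\partial R}c_ey_e .
\]
It bounds the two parts of $\Delta_{\{R\}}$ separately and hence implies $\mu_X(\{R\})\ge0$. Next, let
\[
\lambda(R)=\min_{\emptyset\ne R'\subsetneq R}\ \sum_{e\subseteq R,\ e\in\partial R'}c_e^- ,
\]
and consider the inequality
\begin{equation}\label{eq:mincut}
\lambda(R)\ \ge\ \sum_{e\subseteq R}c_e^++\sum_{e\in\partial R}c_e^- .
\end{equation}
For $d=2$, this is the rule of \cite{BBK}. The min-cut condition is \eqref{eq:mincut} for $d=3$ with the extra requirement that $c_e\le0$ for all $e\subseteq R$. The next proposition shows that the relaxation retains both.

\begin{proposition}\label{prop:mincut}
For $|R|\ge2$, we have $\mu_\ell(\{R\})\ge\lambda(R)-\sum_{e\subseteq R}c_e^+-\sum_{e\in\partial R}c_e^-$.
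\end{proposition}

\begin{proof}
Let $y\in\Lambda_\ell$ and $ij\subseteq R$ with $y_{ij}=0$. Draw $\theta$ uniformly from $[0,1)$ and let $R'=\{p\in R : y_{ip}>\theta\}$, where $y_{ii}=1$. Then $i\in R'$ and $j\notin R'$. For $p,q\in e$, Lemma~\ref{lem:relax}(b) gives $y_{ip}-y_{iq}\le1-y_{pq}\le1-y_e$. So a set $e\subseteq R$ lies in $\partial R'$ with probability at most $1-y_e$. Taking expectations gives $\sum_{e\subseteq R}c_e^-(1-y_e)\ge\lambda(R)$. The other terms of $\Delta_{\{R\}}(y)$ are bounded using $0\le y_e\le1$.
\end{proof}

For later use, we compare two measures of the distance from $y$ to a packing. For $A$ meeting $W$, let $\delta_A=|y_A-y^*_A|$. Let
\[
D_p=\sum_{q\ne p}\delta_{pq}\quad(p\in W),\qquad D(y)=\sum_{p\in W}D_p,\qquad N(y)=\sum_{t\cap W\ne\emptyset}\delta_t .
\]

\begin{lemma}\label{lem:signal}
If all members of $\cR$ have size at least $m\ge3$, then $N(y)\ge\frac{(m-2)^2}{12n}D(y)$ for all $y\in\Lambda_\ell$.
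\end{lemma}

\begin{proof}
Let $p\in R\in\cR$ and $s=|R|-2$. Write $D_p=I+O$, where $I$ collects the terms with $q\in R$. By Lemma~\ref{lem:relax}(b),
\[
\sum_{qr\subseteq R\setminus\{p\}}\delta_{pqr}\ge\frac s2I,\qquad
\sum_{q\notin R,\ r\in R\setminus\{p\}}\delta_{pqr}\ge\sum_{q\notin R,\ r\in R\setminus\{p\}}(\delta_{pq}-\delta_{pr})\ge sO-nI .
\]
Add the first inequality to the second multiplied by $s/(4n)\le1$. This gives $\sum_{t\ni p}\delta_t\ge s^2D_p/(4n)$. Summing over $p\in W$ counts every triple at most three times.
\end{proof}

\section{Efficient Testing of Partial Optimality}

\subsection{Exact Search}

The margin of a given packing can be computed by Lemma~\ref{lem:relax}(c), but there are exponentially many subsets to consider. We show that a single matrix locates all the relevant ones. For every pair, let
\[
v_{pq}=\min\{\phi(y) : y\in\Lambda,\ y_{pq}=0\}.
\]
It turns out that separating a pair inside a certified subset is more expensive than separating any pair on its boundary.

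\begin{lemma}\label{lem:level}
Let $\Lambda\in\{X,\Lambda_\ell\}$, let $\cR$ be a packing and $R\in\cR$. For all $ij\subseteq R$, $p\in R$ and $q\notin R$, we have $v_{pq}\le v_{ij}-\mu_\Lambda(\cR)$. The members of all packings with positive margin form a laminar family of at most $n-1$ sets.
\end{lemma}

\begin{proof}
Let $y$ attain $v_{ij}$. Then $\tau_\cR(y)\in\Lambda$ and $\tau_\cR(y)_{pq}=0$. Hence $v_{pq}\le\phi(\tau_\cR(y))\le v_{ij}-\mu_\Lambda(\cR)$. If the margin is positive, $R$ is therefore a connected component of the graph $(S,\{pq : v_{pq}\ge\theta\})$ for $\theta=\min_{ij\subseteq R}v_{ij}$. As $\theta$ decreases, components only merge, and this happens at most $n-1$ times.
\end{proof}

\begin{algorithm}[Probing]\label{alg:probe}
The input is a rational cost vector $c$, an integer $k$ and a precision $\eta>0$.
\begin{enumerate}
\item For $\Lambda=\Lambda_\ell$ and every pair $pq$, compute $\tilde v_{pq}$ with $|\tilde v_{pq}-v_{pq}|\le\eta/3$.
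\item Let $\mathcal L$ consist of the components of size at least two of the graphs $(S,\{pq : \tilde v_{pq}\ge\theta\})$, $\theta\in\mathbb R$.
\item For every packing $\cR\subseteq\mathcal L$ with $|\cR|\le k$, compute $\mu_\ell(\cR)$ to within $\eta/3$. Output $\cR$ if the result is at least $\eta/2$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:search}
For fixed $d$, $\ell$ and $k$, Algorithm~\ref{alg:probe} runs in time polynomial in $n$, the encoding length of $c$ and $\log(1/\eta)$. It outputs every packing $\cR$ with $|\cR|\le k$ and $\mu_\ell(\cR)\ge\eta$. Every member of every packing it outputs is joined by every optimal partition.
\end{theorem}

\begin{proof}
We have $|\mathcal L|\le n-1$, so the algorithm makes $O(n^{k+2})$ calls to Lemma~\ref{lem:relax}(c). Let $\mu_\ell(\cR)\ge\eta$ and $R\in\cR$. By Lemma~\ref{lem:level}, $\tilde v_{pq}<\tilde v_{ij}$ whenever $ij\subseteq R$, $p\in R$ and $q\notin R$. Thus $R\in\mathcal L$. If $|\cR|\le k$, then $\cR$ is examined in Step~3 and accepted. Conversely, every accepted packing has margin at least $\eta/6$, and Proposition~\ref{prop:sound} applies.
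\end{proof}

The parameter $\eta$ only reflects the numerical solution of semidefinite programs and may be exponentially small. For \eqref{eq:mincut}, even the case of equality can be handled.

\begin{corollary}\label{cor:ties}
For fixed $d$ and rational costs, all sets $R$ that satisfy \eqref{eq:mincut} and $\lambda(R)>0$ can be listed in polynomial time.
\end{corollary}

\begin{proof}
Scale the costs to integers. If \eqref{eq:mincut} is strict, then $\mu_\ell(\{R\})\ge1$ by Proposition~\ref{prop:mincut}. Otherwise, some $e$ contributes at least $1$ to the right-hand side. Setting this $c_e$ to zero leaves $\lambda(R)$ unchanged and makes \eqref{eq:mincut} strict. So we run Algorithm~\ref{alg:probe} with $k=\eta=1$ on $c$ and on every vector obtained from $c$ by zeroing one entry. We then test each set found against the original costs, by a minimum cut computation in a hypergraph.
\end{proof}

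The case $\lambda(R)=0$ is degenerate. There, \eqref{eq:mincut} forces $R$ to be a union of connected components of the hypergraph of negative costs, and each of these with two or more elements is listed.

\subsection{An Approximation Scheme for the Subset Condition}

The subset condition is co\textsc{np}-hard to test even for $R=S$, where it says that $\{S\}$ is optimal. To see this, take a graph $(V,F)$, an integer $w\ge0$ and $M>|F|$. Let $S=V\cup\{i,j\}$, let $c_{ip}=c_{jp}=-M$ for $p\in V$, let $c_{ij}=M|V|-w$, let $c_e=1$ for $e\in F$, and let all other costs be zero. Then $\{S\}$ is optimal if and only if no cut of the graph has more than $w$ edges.

We therefore allow a small slack. Let $d=3$, and let $\Delta$, $D$ and $N$ refer to the packing $\{R\}$. We call $R$ \emph{$\varepsilon$-robust} if $\Delta(y)\ge\varepsilon N(y)$ for all $y\in X$ that split $R$. This is the case whenever the subset condition survives every change of the triple costs by at most $\varepsilon$ each: raise them inside $R$ and lower them on $\partial R$.

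We use the following known result on dense constraint satisfaction \cite{AKK,YZ}. Fix $r$, $\eta>0$ and a finite set of labels. Given a function of the labels with values in $[-1,1]$ for each $r$-subset of $n$ variables, the minimum of their sum can be estimated to within $\eta n^r$ in deterministic polynomial time.

For bounded cubic costs, this gives $\min_X\phi$ to within any constant multiple of $n^3$. Indeed, use labels $0,\dots,J$, and let label $0$ stand for a singleton. The blocks other than the $J$ largest contain at most $n^3/J^2$ triples, and the pairs contribute $O(n^2)$.

\begin{theorem}\label{thm:scheme}
Fix $\varepsilon,\rho\in(0,1]$. There is a randomized polynomial-time algorithm that, given rational cubic costs in $[-1,1]$, outputs only sets that every optimal partition joins. With probability at least $1-1/n$, it outputs all $\varepsilon$-robust sets of size at least $\rho n$.
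\end{theorem}

\begin{proof}
We may assume that $n$ is large. Let $\kappa=\varepsilon\rho^2/12$ and $\gamma=\rho^3\kappa/25$. For $|R|\ge\rho n$, define
\[
a_p=\sum_{qr\subseteq R\setminus\{p\}}c_{pqr}\quad(p\in S),\qquad
f_p=\min_{B\subseteq S\setminus R}\ \sum_{qr\subseteq B}c_{pqr}-a_p\quad(p\in R).
\]

\emph{A first-order expansion.} Let $y\in X$, let $B_0$ be one of its blocks, and let $B(p)$ be the block of $p$. Put $P=R\setminus B_0$, $T=B_0\setminus R$ and $s=|P|+|T|$. We claim that
\begin{equation}\label{eq:expand}
\Big|\Delta(y)-\sum_{p\in P}\Big(\sum_{qr\subseteq B(p)\setminus R}c_{pqr}-a_p\Big)-\sum_{p\in T}a_p\Big|\le2s^2n .
\end{equation}
Every $e$ that contributes to $\Delta(y)$ meets $P\cup T$. At most $s^2n$ of these are pairs or have two or more elements in $P\cup T$. The others are triples $pqr$ with $p\in P\cup T$ and $qr\subseteq R\setminus P$, or with $p\in P$ and $qr\subseteq B(p)\setminus R$. They give the sums in \eqref{eq:expand}, except that each $a_p$ has up to $sn$ further terms. This proves the claim.

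\emph{The test.} By the cited result, we can compute $\tilde f_p\in[f_p-\kappa n^2,f_p]$ and a number $\zeta$ with $\zeta\le\min_X(\Delta-\varepsilon N)\le\zeta+\varepsilon\gamma n^3/2$. We accept $R$ if
\begin{equation}\label{eq:test}
\min_{p\in R}\tilde f_p>\kappa n^2+\sum_{q\notin R}(\kappa n^2-a_q)^+\qquad\text{and}\qquad\zeta>-\varepsilon\gamma n^3 .
\end{equation}

\emph{Accepted sets are joined.} Let $y\in X$ split an accepted set $R$. Suppose that $s\le\kappa n/2$ for some block $B_0$. As $P\ne\emptyset$, \eqref{eq:expand} and \eqref{eq:test} give
\[
\Delta(y)\ge\sum_{p\in P}(f_p-\kappa n^2)+\sum_{q\in T}(a_q-\kappa n^2)>0 .
\]
Otherwise, $D_p>\kappa n/2$ for all $p\in R$. Then $N(y)\ge\gamma n^3$ by Lemma~\ref{lem:signal}, and $\Delta(y)\ge\zeta+\varepsilon N(y)>0$. Hence $\mu_X(\{R\})>0$.

\emph{Robust sets are accepted.} Let $R$ be $\varepsilon$-robust, $p\in R$, and $B,T\subseteq S\setminus R$ with $|T|\le\lceil1/\kappa\rceil$. Consider the partition with blocks $(R\setminus\{p\})\cup T$, $\{p\}\cup(B\setminus T)$ and singletons. It satisfies
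\[
\Delta\ge\varepsilon N\ge\varepsilon(1+|T|)\tbinom{|R|-1}{2}\ge4\kappa n^2(1+|T|).
\]
The error in \eqref{eq:expand} and that of replacing $B\setminus T$ by $B$ are $O(n)$. Therefore,
\begin{equation}\label{eq:robust}
\sum_{qr\subseteq B}c_{pqr}-a_p-\sum_{q\in T}(\kappa n^2-a_q)\ge3\kappa n^2(1+|T|).
\end{equation}
Let $T_0=\{q\notin R : a_q<\kappa n^2\}$. Since $-a_p\le n^2/2$, inequality \eqref{eq:robust} with $B=\emptyset$ rules out a subset $T\subseteq T_0$ of size $\lceil1/\kappa\rceil$. So $|T_0|<\lceil1/\kappa\rceil$, and \eqref{eq:robust} with $T=T_0$ yields the first part of \eqref{eq:test}. Isolating one element of $R$ makes any partition split $R$ and changes $\Delta-\varepsilon N$ by $O(n^2)$. Thus $\min_X(\Delta-\varepsilon N)\ge-O(n^2)$, which yields the second part.

\emph{Candidates.} For robust $R$, \eqref{eq:robust} with $B=T=\emptyset$ gives $a_p\le-3\kappa n^2$ on $R$. Outside $R\cup T_0$, we have $a_p\ge\kappa n^2$. Draw $M=\lceil2\kappa^{-2}\log n\rceil$ independent uniform pairs $e_1,\dots,e_M$, and let
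\[
\hat a_p=\frac1M\binom n2\sum_{j:\ e_j\subseteq R\setminus\{p\}}c_{e_j\cup\{p\}} .
\]
By Hoeffding's inequality, $|\hat a_p-a_p|\ge\kappa n^2$ has probability at most $2n^{-4}$. There are fewer than $n$ robust sets of size at least $\rho n$, by Lemma~\ref{lem:level}. So with probability at least $1-1/n$, each of them satisfies $R\subseteq\{p : \hat a_p<0\}\subseteq R\cup T_0$. The vector $\hat a$ depends on $R$ only through $\{j : e_j\subseteq R\}$. We try all $2^M=n^{O(1)}$ such index sets, delete at most $\lceil1/\kappa\rceil$ elements in all possible ways, and test every resulting set of size at least $\rho n$.
\end{proof}

\section{Combining Partial Optimality Conditions}\label{sec:combine}

Two subsets that are each joined by some optimal partition need not be joined by a common one \cite[Section~6]{SDA}. Sets that satisfy \eqref{eq:mincut} with equality must therefore be contracted one at a time. In contrast, Theorems~\ref{thm:search} and~\ref{thm:scheme} are statements about every optimal partition, so all sets they return can be contracted together.

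A packing can also certify cuts. Let $pq$ meet $W$ and have $y^*_{pq}=0$. If
\begin{equation}\label{eq:cut}
\min_{y\in\Lambda_\ell}\big(\Delta_\cR(y)-y_{pq}\big)>-1,
\end{equation}
then $\tau_\cR$ strictly improves every partition that joins $pq$. Hence every optimal partition separates $p$ from $q$. The minimum can be computed by Lemma~\ref{lem:relax}(c).

\section{Analysis of the Partition Dataset}\label{sec:random}

Let $d=3$ and fix $\rho,\beta\in(0,1]$. We plant a packing $\cR=\{R_1,\dots,R_k\}$ with $|R_a|\ge\rho n$ for all $a$, and put $U=S\setminus W$ and $u=|U|$. For every $e$ that meets $W$, let
\begin{equation}\label{eq:model}
c_e=w_e\,(1-2y^*_e+\nu g_e).
\end{equation}
Here, the $g_e$ are independent standard Gaussians, $\nu$ is the \emph{noise level}, and $w_e$ equals $\beta$ for triples and $1-\beta$ for pairs. The costs inside $U$ are arbitrary and may depend on $g$.

Up to scaling, the partition dataset of \cite{SDA} with parameters $\alpha<1$ and $\beta>0$ is the case $u=0$, $k=4$, $\rho=1/8$ and $\nu=(0.1+0.3\alpha)/(1-\alpha)$. Below, constants may depend on $\rho$ and $\beta$, and \emph{with high probability} means with probability $1-o(1)$ as $n\to\infty$. Rounding the costs to within $n^{-4}$ changes $\phi$ by $o(1)$, so we ignore it.

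\subsection{Noise Tolerance}

\begin{theorem}\label{thm:noise}
There is a constant $\gamma>0$ such that the following holds with high probability if
\[
\nu\le\frac{\gamma\,n^2}{n^{5/4}+u^{3/2}} .
\]
For all costs inside $U$ and all $y\in\Lambda_6$, we have $\Delta_\cR(y)\ge D(y)$. Consequently, Algorithm~\ref{alg:probe} with $\ell=6$, $\eta=1$ and packings of size up to $1/\rho$ outputs $\cR$. Together with \eqref{eq:cut}, it fixes every variable that involves an element of $W$.
\end{theorem}

The proof compares the signal, which Lemma~\ref{lem:signal} bounds from below, with the noise. Let
\[
G=\sum_{t\cap W\ne\emptyset}g_tb^t,\qquad h_0=\sum_{p\in W}b_p,\qquad h_a=\sum_{p\in R_a}(1-b_p)+\sum_{p\notin R_a}b_p\quad(1\le a\le k).
\]
The first lemma bounds the noise of a single block, both by its overlap with $W$ and by its distance from a planted cluster. It is proved in the appendix.

\begin{lemma}\label{lem:local}
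With high probability, there is $K=O(n^{5/4}+u^{3/2})$ such that
\begin{equation}\label{eq:local}
Kh_0\pm G\in\cK_4\qquad\text{and}\qquad Kh_a\pm\big(G-G(\one_{R_a})\big)\in\cK_4\quad(1\le a\le k).
\end{equation}
\end{lemma}

The second lemma assembles these bounds for a relaxed partition with any number of blocks. One pivot element per planted cluster selects the bound to be used.

\begin{lemma}\label{lem:glue}
If \eqref{eq:local} holds, then every $y\in\Lambda_6$ satisfies
\[
\Big|\sum_{t\cap W\ne\emptyset}g_t(y_t-y^*_t)\Big|\le\frac{5kK}{\rho n}\,D(y).
\]
\end{lemma}

\begin{proof}
Write $L=L_y$. Choose $p_a\in R_a$ with $D_{p_a}$ minimal, so that $\sum_aD_{p_a}\le D(y)/(\rho n)$. Let $Z=\sum_ab_{p_a}$. Since $L(b_{p_a})=1$, the sum to be bounded equals
\[
L(G)-\sum_aG(\one_{R_a})=\sum_aL\big(b_{p_a}(G-G(\one_{R_a}))\big)+L\big((1-Z)G\big).
\]
Multiplying \eqref{eq:local} by $b_{p_a}$ shows that the $a$-th summand on the right has absolute value at most $KL(b_{p_a}h_a)=KD_{p_a}$.

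For the last term, write $1-Z=Z_+-Z_-$, where
\[
Z_+=(1-Z)^2,\qquad Z_-=Z^2-Z=2\sum_{a<a'}b_{p_a}b_{p_{a'}} .
\]
Both lie in $\cK_2$, and $Kh_0\pm G$ vanishes at $0$. Hence $|L((1-Z)G)|\le KL((Z_++Z_-)h_0)$. Let $p\in R_a$ and set $\delta_{pp}=0$. By Lemma~\ref{lem:relax}(b),
\[
L\big(b_p(1-Z)\big)\le\delta_{pp_a},\qquad L(b_pZ_-)\le2k\sum_{a'\ne a}\delta_{pp_{a'}} .
\]
The second bound holds because each product in $Z_-$ contains a pivot outside $R_a$. As $Z_++Z_-=1-Z+2Z_-$, summing over $p\in W$ gives $L((Z_++Z_-)h_0)\le4k\sum_aD_{p_a}$. In total, we obtain the bound $(1+4k)K\sum_aD_{p_a}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
We have $(1-2y^*_e)(y_e-y^*_e)=\delta_e\ge0$. By \eqref{eq:model} and Lemmas~\ref{lem:signal}, \ref{lem:local} and~\ref{lem:glue},
\[
\Delta_\cR(y)\ge\Big(\frac{\beta(\rho n-2)^2}{12n}-\frac{5\beta\nu kK}{\rho n}-\nu\max_{pq}|g_{pq}|\Big)D(y).
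\]
The first term in the parentheses is $\Omega(n)$ and the second is $O(\gamma n)$. With high probability, the third is $O(n^{3/4}\sqrt{\log n})$. For small $\gamma$ and large $n$, the factor is thus at least $1$. Finally, $D(y)\ge\delta_{pq}$ for every pair that meets $W$. So $\mu_6(\cR)\ge1$, and the minimum in \eqref{eq:cut} is non-negative.
\end{proof}

\subsection{Comparison and Lower Bounds}

In the experiments of \cite{SDA}, fewer variables are fixed as the instances grow. The next proposition shows that eventually none are.

\begin{proposition}
Let $u=0$ and $\nu\ge10/\sqrt{\log n}$. With high probability, no pair or triple is fixed by any of the conditions implemented in \cite{SDA}, namely Propositions~4.1--4.6 and Corollaries~4.9, 4.10 and~4.12 there, even if all subsets are tried.
\end{proposition}

\begin{proof}
For large $n$, we have $\Pr(g_t\ge1+2/\nu)\ge n^{-0.1}$. So each of the events $c_t\le-\beta(1+\nu)$ and $c_t>0$ has probability at least $n^{-0.1}$. With high probability, three statements hold.

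First, all $|c_e|\le(1+\nu)\log n$. Second, by Chernoff's bound, every pair lies in at least $n^{0.9}/2$ triples with $c_t\le-\beta(1+\nu)$. A set $\emptyset\ne R\subsetneq S$ cuts at least $n-1$ pairs, and at most two in each triple. Hence $\sum_{t\in\partial R}c_t^-=\Omega((1+\nu)n^{1.9})$. Third, every set of $s=\lceil n^{0.1}\rceil$ elements contains a triple of positive cost, because $n^s\exp(-n^{-0.1}\binom s3)\to0$.

To fix anything, each listed condition needs a set $\emptyset\ne R\subsetneq S$ for which $\sum_{t\in\partial R}c_t^-$ is at most a sum of $O(n)$ terms $|c_e|$. For the min-cut condition, this uses $|R|<s$, which follows from the third statement. The first two statements exclude such a set.
\end{proof}

For $u\ge n^{5/6}$, the bound in Theorem~\ref{thm:noise} has order $n^2/u^{3/2}$. No method can do better, since the conclusion becomes false.

\begin{proposition}\label{prop:tight}
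There is a constant $C$ such that, if $u\ge n^{3/4}$ and $\nu\ge Cn^2/u^{3/2}$, then with high probability there are costs inside $U$ for which no optimal partition joins all members of $\cR$.
\end{proposition}

\begin{proof}
Fix distinct $p_1,p_2\in R_1$ and disjoint sets $V_1,V_1',V_2,V_2'\subseteq U$ of size $\lfloor u/4\rfloor$. For $q\in V_i'$, let $\xi_q=\sum_{r\in V_i}g_{p_iqr}$, and let $T_i=V_i\cup\{q\in V_i' : \xi_q<0\}$. By Chebyshev's inequality, $\sum_{q\in V_i'}\xi_q^-=\Omega(u^{3/2})$ for $i=1,2$ with high probability. Choose pair costs of large magnitude inside $U$ so that every optimal partition induces on $U$ the blocks $T_1$, $T_2$ and singletons.

Suppose such a partition joins all members of $\cR$. The block $B\supseteq R_1$ is disjoint from some $T_i$. Move $p_i$ from $B$ to the block $B'\supseteq T_i$. The means in \eqref{eq:model} contribute at most $n^2$ to the change of the objective. The Gaussians used to define $T_1$ and $T_2$ contribute exactly $-\beta\nu\sum_{q\in V_i'}\xi_q^-$. The other Gaussians are independent of $T_1$ and $T_2$. Given these sets, there are $O(n)$ possibilities for $(i,B,B')$, and for each the remaining contribution is a centered Gaussian of variance at most $\nu^2n^2$. With high probability, the change is therefore always at most
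\[
n^2-\Omega(\nu u^{3/2})+O(\nu n\sqrt{\log n}).
\]
This is negative for large $C$ and $n$, a contradiction.
\end{proof}

The subset condition for $R_1$ does not involve the costs inside $S\setminus R_1$. If $k\ge2$, we may apply Proposition~\ref{prop:tight} to the packing $\{R_1\}$, with $u=\Theta(n)$. It follows that the subset condition fails for $R_1$ once $\nu\ge C'\sqrt n$. Treating several subsets at once is thus necessary to reach $n^{3/4}$.

For smaller $u$, our lower bound is conditional. The \emph{tensor PCA hypothesis} says that, for every $\varepsilon>0$, no randomized polynomial-time algorithm distinguishes with error probability $o(1)$ between the arrays $(g_t)_t$ and $(g_t-n^{-3/4-\varepsilon}s^t)_t$. Here, $s$ is uniform in $\{-1,1\}^S$ and $s^t=\prod_{p\in t}s_p$. The problem is due to Montanari and Richard \cite{MR}; see \cite{HSS,KWB} for evidence of its hardness. Call an algorithm \emph{sound} if it outputs a set only when some optimal partition joins it.

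\begin{proposition}
Assume the tensor PCA hypothesis. Let $\varepsilon>0$, and let $\cR$ and $\nu\ge n^{3/4+\varepsilon}$ be computable in time polynomial in $n$. Let the costs inside $U$ also follow \eqref{eq:model}. Then no sound polynomial-time algorithm outputs $R_1$ with high probability.
\end{proposition}

\begin{proof}
Assume $\varepsilon<1/4$ and let $\zeta=n^{-3/4-\varepsilon/2}$. Given an array, use it in place of $(g_t)_t$ in \eqref{eq:model} and draw the pair costs afresh. For pure noise, this produces our model. It suffices to show that, for the array $(g_t-\zeta s^t)_t$, with high probability no optimal partition joins $R_1$.

Let $s(B)=\sum_{p\in B}s_p$. Then $\sum_{t\subseteq B}s^t=s(B)^3/6+O(|B|^2)$. By a union bound over at most $n^n$ partitions, with high probability every partition $\Pi$ satisfies
\[
\frac{\phi}{\beta\nu\zeta}=-\frac16\sum_{B\in\Pi}s(B)^3+O\Big(\frac{n^3}{\nu\zeta}+\frac{n^2\sqrt{\log n}}{\zeta}\Big)=-\frac16\sum_{B\in\Pi}s(B)^3+o(n^3).
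\]
Also with high probability, $s(S)$ and $s(R_1)$ are $o(n)$. The partition into $\{p : s_p=1\}$ and singletons then has $\sum_Bs(B)^3=n^3/8+o(n^3)$. A partition that joins $R_1$ has $\sum_Bs(B)^+\le(1-\rho)n/2+o(n)$. So it has $\sum_Bs(B)^3\le(1-\rho)^3n^3/8+o(n^3)$ and is not optimal.
\end{proof}

\section{Conclusion}

Joinable subsets need not be guessed. If a relaxation is closed under cut-and-join maps, the subsets it strictly certifies can be read off from one constrained optimum per pair. This gives an exact polynomial-time search, for every fixed order, for a condition that extends the most effective one of \cite{SDA}. On random cubic instances, its noise tolerance is optimal up to a constant factor if the adversarial part is large. Otherwise, it is optimal in the exponent under the tensor PCA hypothesis. It remains open whether a practical algorithm achieves the same tolerance, and whether Theorem~\ref{thm:scheme} extends to subsets of sublinear size.

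\appendix
\section{Sum-of-Squares Bounds for the Noise}

Write $f\preceq f'$ if $f'-f\in\cK_4$, and let $\|\cdot\|$ be the spectral norm. Let $M$ be a symmetric $m\times m$ matrix with centered, jointly Gaussian entries, such that $\Var(x^\top Mx)\le\sigma^2$ for all unit vectors $x$. A $1/4$-net of the sphere with at most $9^m$ points gives the standard bound
\begin{equation}\label{eq:net}
\Pr(\|M\|\ge2\sigma\theta)\le2\cdot9^me^{-\theta^2/2}\qquad(\theta>0).
\end{equation}
Let $H$ be the symmetric $n\times n$ matrix with zero diagonal and independent standard Gaussians above it. For $H$, we may take $\sigma^2=2$. Integrating \eqref{eq:net} yields $\E\tr H^{2n}\le(C_0n)^n$ for an absolute constant $C_0$.

\begin{lemma}\label{lem:cubic}
Fix $V\subseteq S$ and $z_p\in\{b_p,1-b_p\}$ for each $p\in S$, and let $h=\sum_{p\in V}z_p$. Let $g_t$ be independent centered Gaussians of variance at most $1$, indexed by the triples with $|t\cap V|\ge2$. With probability at least $1-4^{-n}$, we have $\pm\sum_tg_tz^t\preceq C_1n^{5/4}h$, for an absolute constant $C_1$.
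\end{lemma}

\begin{proof}
Assign each triple to one of its elements in $V$. For $p\in V$, let $A_p$ be the symmetric matrix with entry $g_{pqr}/|\{q,r\}\cap V|$ at $(q,r)$ if $pqr$ is assigned to $p$, and zero otherwise. Let $x$ agree with $z$ on $V$ and vanish elsewhere, and let $Q_p=x^\top A_pz$. Then $\sum_tg_tz^t=\sum_{p\in V}z_pQ_p$.

With $Y=\sum_p(A_p\otimes A_p-\E[A_p\otimes A_p])$, we have
\[
\sum_pQ_p^2=(x\otimes z)^\top Y(z\otimes x)+\sum_p\E Q_p^2\ \preceq\ (\|Y\|+n)\,h\sum_{q\in S}z_q\ \preceq\ \theta^2h,
\]
where $\theta^2=n(\|Y\|+n)$. The first inequality uses two facts. The quadratic form $\frac12\|Y\|(|\xi|^2+|\xi'|^2)-\xi^\top Y\xi'$ is a sum of squares, and we substitute $\xi=x\otimes z$ and $\xi'=z\otimes x$, which both have squared length $h\sum_qz_q$. Moreover, $\E Q_p^2$ is a combination, with coefficients in $[0,1]$, of products $z_qz_r$ with $q\in V$. Summing the squares $(\theta z_p\mp Q_p)^2/(2\theta)$ now gives
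\[
\pm\sum_{p\in V}z_pQ_p\preceq\frac\theta2h+\frac1{2\theta}\sum_pQ_p^2\preceq\theta h .
\]

It remains to show that $\|Y\|=O(n^{3/2})$. Let $A_p'$ be independent copies of the $A_p$. By rotation invariance, $\sum_p(A_p\otimes A_p-A_p'\otimes A_p')$ has the same law as $\sum_p(A_p\otimes A_p'+A_p'\otimes A_p)$. Jensen's inequality and the triangle inequality for the Schatten norm give
\[
\E\tr Y^{2n}\le4^n\,\E\tr\Big(\sum_pA_p\otimes A_p'\Big)^{2n}=4^n\sum_{p_1,\dots,p_{2n}}\big(\E\tr A_{p_1}\cdots A_{p_{2n}}\big)^2 .
\]
By Wick's formula, each expectation on the right is a sum of products of covariances. These are non-negative and at most the corresponding covariances of $H$. So each expectation lies in $[0,\E\tr H^{2n}]$. Their sum is $\E\tr(\sum_pA_p)^{2n}$, which is at most $n^n\,\E\tr H^{2n}$ by the same comparison. Hence $\E\|Y\|^{2n}\le(2C_0n^{3/2})^{2n}$. By Markov's inequality, $\|Y\|\le4C_0n^{3/2}$ with probability at least $1-4^{-n}$.
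\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We begin with $h_0$. The triples with at least two elements in $W$ are covered by Lemma~\ref{lem:cubic} with $V=W$ and $z=b$. The others contribute $\frac12\sum_{p\in W}b_p\,b_U^\top M_pb_U$ to $G$, where $M_p$ is the $u\times u$ matrix with off-diagonal entries $g_{pqr}$ and zero diagonal. By \eqref{eq:net}, with high probability $\|M_p\|=O(\sqrt u+\sqrt{\log n})$ for all $p$. The first part of \eqref{eq:local} follows, since
\[
\pm b_p\,b_U^\top M_pb_U\preceq\|M_p\|\,b_p\sum_{q\in U}b_q\preceq u\|M_p\|\,b_p .
\]

Now fix $a\ge1$. Let $z_p=1-b_p$ for $p\in R_a$ and $z_p=b_p$ otherwise, so that $h_a=\sum_pz_p$. Expanding in $z$ gives
\[
G-G(\one_{R_a})=\sum_p\xi_pz_p+\frac12z^\top\Xi z+\sum_{t\cap W\ne\emptyset}\pm g_tz^t,
\]
with deterministic signs, where $\Xi$ is symmetric with zero diagonal and
\[
\xi_p=\pm\sum_{qr\subseteq R_a\setminus\{p\}}g_{pqr},\qquad \Xi_{pq}=\pm\sum_{r\in R_a\setminus\{p,q\}}g_{pqr}.
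\]
With high probability, $\max_p|\xi_p|=O(n\sqrt{\log n})$. For a unit vector $x$, we have $\Var(x^\top\Xi x)\le12\sum_t\sum_{pq\subseteq t}x_p^2x_q^2\le6n$. So $\|\Xi\|=O(n)$ with high probability, by \eqref{eq:net}. With either sign, the linear and quadratic parts are thus $\preceq O(n\sqrt{\log n})\,h_a$. The cubic part is covered by Lemma~\ref{lem:cubic} with $V=S$. A union bound over the $k\le1/\rho$ values of $a$ completes the proof.
\end{proof}

\end{document}
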